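# Memorizing and Generalizing in Conditional Flow Matching: A Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional flow matching (CFM) learns an ODE between two data sets by regressing on straight paths of width $\sigma$ that join randomly paired points. At the population level, the ODE turns the random pairing into a transport map of lower cost. We determine when the exact minimizer on $n$ source and $n$ target samples does the same. We work in a fixed dimension $d\ge2$, with positive $C^1$ densities that decay fast enough, with independent or minibatch optimal transport pairing of fixed batch size, and with $\sigma\to0$. Started from the smoothed source sample, the flow converges to the population map **if and only if $n^2\sigma^{d-1}\to\infty$**. When this quantity tends to zero, the flow retraces its training pairs. When it has a finite positive limit, the flow converges to a random flight of linear Boltzmann type. The velocity field has a different threshold: it is consistent if and only if $n^2\sigma^d\to\infty$, and the training loss vanishes if and only if $n^2\sigma^d\to0$. Between the two thresholds, the model memorizes its regression targets and still generates the correct map.

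## 1 Introduction

Flow matching trains a continuous normalizing flow by regression (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023; Liu, 2022). In the conditional flow matching framework of Tong et al. (2024), both the source and the target may be finite data sets. Points are paired independently (I-CFM) or by minibatch optimal transport (OT-CFM), and each pair is joined by a Gaussian path of bandwidth $\sigma$. In single-cell interpolation and unpaired translation, the output of interest is the resulting correspondence between the two sets.

For population distributions, velocities are averaged where paths cross. This averaging replaces the random pairing by a map of lower cost (Liu, 2022; Pooladian et al., 2023). With finite data in dimension $d\ge2$, however, the centres of the paths almost surely do not cross at times in $(0,1)$. At $\sigma=0$ a model can simply reproduce its training pairs, and a little noise has been observed to prevent this (Reu et al., 2025). How much noise is needed?

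The natural guess is that the bandwidth must make the regression consistent. This requires many of the $n^2$ paths to overlap at a typical point, that is, $n^2\sigma^d\to\infty$. Our **first main contribution** shows that less is needed. The exact condition is $n^2\sigma^{d-1}\to\infty$, which says that a path meets many others at some time during its flight.

Our **second main contribution** is the mechanism. Two crossing paths exchange mass by an explicit collision rule. A trajectory therefore hops from path to path, and it carries out over time the averaging that the regression omitted. **The exact CFM minimizer can have vanishing training loss and an inconsistent velocity field, and yet a consistent transport map.**

Under the assumptions of §2, our contributions are:

1. We identify the limit of the empirical CFM flow in every regime of vanishing bandwidth, including a Boltzmann–Grad limit at the threshold (§3.2, Table 1).
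2. We locate the separate threshold for the training loss and the velocity field (§3.3).
3. We prove a law of large numbers for a tracer carried by an ideal gas of Gaussian blobs. It covers the regime in which collisions cannot be separated from one another (§3.4).

**Table 1:** Behaviour of the exact minimizer as $n\to\infty$ and $\sigma\to0$.

| Bandwidth | Training loss | Velocity field | Limit of the flow |
|---|---|---|---|
| $\sigma\ll n^{-2/(d-1)}$ | vanishes | inconsistent | training segments |
| $\sigma\sim c\,n^{-2/(d-1)}$ | vanishes | inconsistent | random flight |
| $n^{-2/(d-1)}\ll\sigma\ll n^{-2/d}$ | **vanishes** | **inconsistent** | **population flow** |
| $\sigma\sim c\,n^{-2/d}$ | positive | inconsistent | population flow |
| $\sigma\gg n^{-2/d}$ | positive | consistent | population flow |

## 2 Background: Minibatch couplings and flows on finite data

Throughout, the dimension $d\ge2$ and the batch size $k\ge1$ are fixed. The densities $q_0,q_1$ are strictly positive and $C^1$ on $\mathbb R^d$, with
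$$q_i(x)+|\nabla q_i(x)|\le C(1+|x|)^{-d-5}.$$
Finite Gaussian mixtures are an example. We write $\varphi$ for the standard Gaussian density on any Euclidean space, and $F$ for the standard normal distribution function.

### 2.1 The population flow

Draw $k$ source and $k$ target points independently. Match them optimally for the quadratic cost, breaking ties uniformly, and select one matched pair at random. Its law is $\pi=K\,(q_0\otimes q_1)$, where
$$K(x,y)=k\,\mathbb P\big(x\text{ is matched to }y\text{ in the batches }(x,X_2,\dots,X_k),\ (y,Y_2,\dots,Y_k)\big).\tag{1}$$
This is the expected batch plan of Fatras et al. (2020) and Boïté et al. (2026). The case $k=1$, where $K\equiv1$, is I-CFM.

We describe a segment by its position $z$ at time $t$ and its velocity $v$. This change of variables has Jacobian one. Set
$$f_{t,z}(v)=q_0(z-tv)\,q_1(z+(1-t)v),\qquad K_{t,z}(v)=K(z-tv,\,z+(1-t)v).$$
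One of the two endpoints has norm at least $|v|/2$, so
$$f_{t,z}(v)+|\nabla_zf_{t,z}(v)|\le\bar f(v):=C(1+|v|)^{-d-5}.$$
The population probability path and vector field are
$$p_t(z)=\int K_{t,z}f_{t,z}\,dv,\qquad u_t(z)=\frac1{p_t(z)}\int v\,K_{t,z}f_{t,z}\,dv.$$
Let $\Phi_t$ be the flow of $u$. We call $\Phi_1$ the *population map*.

### 2.2 The empirical minimizer

Let $x_1,\dots,x_n\sim q_0$ and $y_1,\dots,y_n\sim q_1$ be independent. A pair $a=(i,j)$ defines a *line* $z_a(t)=x_i+tv_a$, with $v_a=y_j-x_i$. Minibatches are drawn from the data with replacement. Let $K_a/n^2$ be the probability that the pair $a$ is selected. Then $K_a$ is given by (1) for the empirical distributions, and $0<K_a\le k$.

Given the data, draw a line $A$ with these probabilities and an independent $\xi\sim\mathcal N(0,I)$. The CFM objective regresses $v_A$ on $(t,z_A(t)+\sigma\xi)$. Its minimizer is (Tong et al., 2024, §3.1)
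$$\hat u_t(z)=\sum_a r_a(t,z)\,v_a,\qquad r_a(t,z)=\frac{K_a\,\varphi((z-z_a(t))/\sigma)}{\sum_bK_b\,\varphi((z-z_b(t))/\sigma)}.\tag{2}$$
Let $Z$ solve $\dot Z_t=\hat u_t(Z_t)$, started at a uniformly chosen source sample plus $\mathcal N(0,\sigma^2I)$ noise. The field is smooth and bounded. By the continuity equation, given the data,
$$Z_t\overset{\rm law}=z_A(t)+\sigma\xi\qquad\text{for each }t.\tag{3}$$
Probabilities and laws below include the randomness of both the data and the starting point.

**Proposition 2.1.** *The function $K$ is Lipschitz with values in $(0,k]$, and $\max_{i,j}|K_{(i,j)}-K(x_i,y_j)|\to0$ in probability. The field $u$ is continuous on $[0,1]\times\mathbb R^d$ and locally Lipschitz in space. Its flow is defined and continuous up to time $1$ on an open set of full measure, and $\Phi_1$ maps $q_0$ to $q_1$.*

Proofs are collected in Appendix A.

## 3 Collisions of conditional paths: Transport maps from memorized pairs

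Let $n\to\infty$ and $\sigma=\sigma_n\to0$, and put
$$\kappa=n^2\sigma^{d-1},\qquad\rho=n^2\sigma^d=\kappa\sigma.$$
Each line carries a Gaussian blob of width $\sigma$. A typical blob overlaps about $\rho$ others at a given time, and it meets about $\kappa$ others during its flight.

### 3.1 Two crossing paths

Consider (2) with only two lines, of velocities $v\ne v'$ and weights $K,K'$. Let $e=(v'-v)/|v'-v|$. Let $\sigma\beta\perp e$ be the position of the second line relative to the first at closest approach. A trajectory arrives with the first blob at offset $\sigma\xi$, where $\xi=\xi^\perp+\ell e$ and $\xi^\perp\perp e$. Put
$$m=K\varphi(\xi^\perp),\qquad m'=K'\varphi(\xi^\perp-\beta),\qquad h=mF(\ell)+m'.$$

**Proposition 3.1 (Collision rule).** *The outgoing velocity and offset are*
$$\begin{cases}\big(v,\ \xi^\perp+F^{-1}(h/m)\,e\big)&\text{if }h<m,\\[2pt] \big(v',\ \xi^\perp-\beta+F^{-1}((h-m)/m')\,e\big)&\text{if }h>m\quad\text{(a hop).}\end{cases}\tag{4}$$

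**The random flight.** For $\kappa_\infty,R\in(0,\infty)$, define a Markov process $(X^R_t,V^R_t,\xi^R_t)$ as follows. Initially $(X^R_0,X^R_0+V^R_0)\sim\pi$, and $\xi^R_0$ is an independent standard Gaussian. The position moves with velocity $V^R_t$. In state $(z,v,\xi)$, partners $(v',\beta)$ with $\beta\perp v'-v$ and $|\beta|\le R$ arrive at rate
$$\kappa_\infty\,|v'-v|\,f_{t,z}(v')\,d\beta\,dv'.\tag{5}$$
Each partner updates $(v,\xi)$ by (4), with weights $K_{t,z}(v)$ and $K_{t,z}(v')$.

### 3.2 The threshold for the transport map

**Theorem 3.2.** *Under the assumptions of §2, let $n\to\infty$ and $\sigma\to0$.*

*(a) If $\kappa\to0$, then $Z$ can be coupled with a training pair $A$ so that $\sup_t|Z_t-z_A(t)|\to0$ in probability. The law of $(Z_0,Z_1)$ tends to $\pi$.*

*(b) If $\kappa\to\kappa_\infty\in(0,\infty)$, then $Z$ converges in law in $C([0,1];\mathbb R^d)$ to a process $X$, which is also the limit in law of $X^R$ as $R\to\infty$. The path $X$ is a polygon with at most $C\kappa_\infty$ corners in expectation. The law of $(X_0,X_1)$ has a nonzero absolutely continuous part, so it is not induced by a map.*

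*(c) If $\kappa\to\infty$, then $\sup_t|Z_t-\Phi_t(Z_0)|\to0$ in probability.*

*In particular, $Z_1-\Phi_1(Z_0)\to0$ in probability if and only if $n^2\sigma^{d-1}\to\infty$.*

The critical bandwidth lies far below the spacing $n^{-1/d}$ of either data set. Its order is the same for I-CFM and for OT-CFM with any fixed batch size.

### 3.3 The threshold for the vector field

Define the expected training loss and a bounded measure of the error of the field:
$$\mathcal L_n=\int_0^1\mathbb E\,|\hat u_t(z_A(t)+\sigma\xi)-v_A|^2dt,\qquad\mathcal R_n=\int_0^1\mathbb E\big[|\hat u_t(Z_t)-u_t(Z_t)|\wedge1\big]dt.$$

**Theorem 3.3.** *In the setting of Theorem 3.2, $\mathcal L_n\to0$ if and only if $\rho\to0$, and $\mathcal R_n\to0$ if and only if $\rho\to\infty$.*

Let $c(\pi)=\int|y-x|^2d\pi$. Let $\mathcal L^*$ be the loss of $u$ under the population coupling. It is positive because $\pi$ has a density.

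**Corollary 3.4.** *If $n^{-2/(d-1)}\ll\sigma\ll n^{-2/d}$, then $\mathcal L_n\to0$, $\liminf\mathcal R_n>0$, and $Z_1-\Phi_1(Z_0)\to0$ in probability. Moreover,*
$$\mathbb E\int_0^1|\dot Z_t|^2dt\to c(\pi),\qquad\lim\mathbb E|Z_1-Z_0|^2\le c(\pi)-\mathcal L^*.$$

Tong et al. (2024) use path energy to measure the optimality of a flow. In this window, path energy records none of the improvement that the map achieves.

**Example.** If $q_0=q_1$, symmetry gives $u_{1-t}=-u_t$, so $\Phi_1$ is the identity. Train I-CFM between two independent samples. Below the threshold, the flow sends a source point to an unrelated target point. In the window of Corollary 3.4, it sends the source point to a nearby target point. The training loss and the path energy have the same limits in both cases.

**Unseen source points.** Small blobs do not cover the source distribution. We therefore extend the map to new points by a nearest-neighbour step.

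**Corollary 3.5.** *Let $\kappa\to\infty$, and let $x\sim q_0$ be independent of the data. Start the empirical flow at the source sample nearest to $x$, plus $\mathcal N(0,\sigma^2I)$ noise. Its endpoint converges in probability to $\Phi_1(x)$.*

### 3.4 A tracer in an ideal gas

Theorem 3.2(c) has three cases. When $\rho\to\infty$, the field is consistent. When $\rho\to0$, collisions are isolated and we average a Markov process. When $\rho$ has a finite positive limit, neither argument applies, and the trajectory locally sees the following random field.

Let $f$ and $K$ be positive continuous functions of $v$, with $f\le C\bar f$ and $K\le k$. Let $\omega$ be a Poisson process of intensity $f(v)\,dx\,dv$, with law $\mathbb P$. Define
$$P(s,\zeta)=\sum_{(x,v)\in\omega}K(v)\varphi(\zeta-x-sv),\qquad U(s,\zeta)=\frac1{P(s,\zeta)}\sum_{(x,v)\in\omega}vK(v)\varphi(\zeta-x-sv).$$

**Theorem 3.6.** *Let $d\ge2$. Almost surely, the solution of $\dot\zeta_s=U(s,\zeta_s)$, $\zeta_0=0$, exists for all time, and*
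$$\frac{\zeta_s}{s}\longrightarrow\bar u:=\frac{\int vKf\,dv}{\int Kf\,dv}\qquad(s\to\infty).$$

The ergodic theorem gives an asymptotic velocity, but it could differ between trajectories. To exclude this, we insert a very fast blob. It shifts trajectories by an explicit amount and then leaves, so it joins the past of one trajectory to the future of another. Past and future velocities agree almost surely, and hence the two trajectories must have the same velocity.

## 4 Related work

**Minibatch couplings.** OT-CFM is due to Tong et al. (2024) and Pooladian et al. (2023). Boïté et al. (2026) prove rates in the batch size and well-posedness of the flow for a Gaussian source and a discrete target. Chambolle & Hertrich (2026) study iterated minibatch reflow. These analyses keep the marginals fixed. Here both marginals are sampled and the bandwidth varies.

**Estimation and memorization.** The closest results lie on either side of our threshold. Mena et al. (2025) obtain rates and central limit theorems for the rectified flow map, starting from consistent estimates of the velocity. Reu et al. (2025) show that noiseless training admits a field that reproduces the training pairs. Memorization of target points from a Gaussian source is a different phenomenon (Biroli et al., 2024; Bertrand et al., 2025). In classical benign overfitting, the interpolating regression function is itself consistent (Belkin et al., 2019). In Corollary 3.4 it is inconsistent, and consistency comes from integration.

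**Kinetic theory and random flows.** Our proof of the dilute limit follows Gallavotti's (1972) method for the Lorentz gas; see also Spohn (1978). Rule (4) is a continuum relative of the order-preserving collisions of Harris (1965). Stationarity of the environment seen from a tracer is classical (Port & Stone, 1976; Zirbel, 2001). Comparing past and future averages is Hopf's (1939) idea, and our resolvent argument is in the style of Kipnis & Varadhan (1986).

## 5 Conclusion

For finite source and target sets, the exact CFM minimizer recovers the population map precisely when the number of collisions per path diverges. Consistency of the regression is not required, and vanishing training loss does not imply that the pairing has been memorized.

The results are asymptotic, with fixed dimension and batch size and with exact integration. They give no rate in Theorem 3.2(c), and they do not describe the smoothing introduced by a neural network. Growing batch sizes, data on manifolds, and trajectories started directly at unseen points remain open.

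## A Proofs of theorems

Constants may depend on $d,k,q_0,q_1$.

### A.1 Proof of Proposition 2.1

*Positivity.* Place all $X_l$ at $x+e$ and all $Y_l$ at $y+e$, with $e\neq0$. Every matching that pairs $x$ with $y$ is then strictly better than every matching that does not. This persists on a neighbourhood, which has positive probability. Hence $K>0$.

*Lipschitz continuity.* Write $(X_1,Y_1)=(x,y)$. Distinct permutations $\tau,\tau'$ are compared by the sign of $\sum_lX_l\cdot D_l$, where $D_l=Y_{\tau(l)}-Y_{\tau'(l)}$. This sum is almost surely nonzero. Replacing $x$ by $x'$ can change its sign only if its modulus is at most $|x-x'||D_1|$.

Since $\sum_lD_l=0$, some $l\ge2$ has $|D_l|\ge|D_1|/k$. The one-dimensional projections of $q_0$ have uniformly bounded densities. Conditioning on everything except this $X_l$ therefore bounds the probability of a sign change by $C|x-x'|$. Sum over $\tau,\tau'$, and argue symmetrically in $y$.

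*Empirical weights.* Given $x_i,y_j$, the mean of $K_{(i,j)}$ is $K(x_i,y_j)+O(1/n)$, because an index is repeated in a batch with probability $O(1/n)$. Changing another sample changes $K_{(i,j)}$ by at most $k^2/n$. McDiarmid's inequality and a union bound show that the maximal error is at most $n^{-1/3}$ with probability tending to one.

*The flow.* By the bound $\bar f$, both $p_t$ and $p_tu_t$ are continuous and uniformly Lipschitz in $z$. Also $p_t>0$. A locally bounded, locally Lipschitz field that solves the continuity equation with $\iint|u_t|p_t<\infty$ has global characteristics from $p_0$-almost every point, and they transport $p_0$ to $p_t$ (Ambrosio et al., 2008, Proposition 8.1.8). Openness and continuity follow from continuous dependence on initial data. ∎

### A.2 Basic estimates

For a fixed $t$, use (3) to realize $Z_t=z_A(t)+\sigma\xi$. By exchangeability, we may take $A$ to be the *root* $o=(1,1)$, after weighting the law of the data by $K_o\le k$. Replacing this weight by $K(x_1,y_1)$ costs $o(1)$ in total variation. Under the resulting *rooted law*, $(x_1,y_1)\sim\pi$ and the other samples are independent, with their original laws.

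Since $\hat u_t(Z_t)$ is a conditional expectation of $v_A$,
$$\mathbb E|\dot Z_t|^4\le\mathbb E|v_A|^4\le C.\tag{6}$$
In particular, the laws of $Z$ are tight in $C([0,1];\mathbb R^d)$.

Let $t\in[\delta,1-\delta]$, $z\in\mathbb R^d$ and $g\ge0$. For a line $b$ with independent random endpoints, a change of variables gives
$$\mathbb E\big[(1+|v_b|^2)\,g((z_b(t)-z)/\sigma)\big]\le C_\delta\,\sigma^d\textstyle\int g.\tag{7}$$
If one endpoint is frozen at a point $x$, the same bound holds with an extra factor $1+|x|^2$.

Put $\Delta_{ab}=(z_b-z_a)/\sigma$. The weight $r_b$ is at most $1$, and also at most the ratio of the $b$ and $a$ terms in (2). Taking the geometric mean gives
$$r_b(t,z_a(t)+\sigma\xi)\le(k/K_a)^{1/2}\gamma(\xi,\Delta_{ab}),\qquad\gamma(\xi,\Delta):=e^{\xi\cdot\Delta/2-|\Delta|^2/4}.\tag{8}$$
The Gaussian mean of $\gamma(\cdot,\Delta)$ is $e^{-|\Delta|^2/8}$.

**Lemma A.1.** *For $t\in[\delta,1-\delta]$ and $j=1,2$,*
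$$\mathbb E|\hat u_t(z_A(t)+\sigma\xi)-v_A|^j\le C_\delta\rho,\qquad\mathbb E\sup_{|z-Z_t|\le\sigma}|\nabla\hat u_t(z)|\le C_\delta\kappa.$$

*Proof.* The first integrand is at most $\sum_{b\ne A}r_b|v_b-v_A|^j$. For the second, $\nabla\hat u=\sigma^{-1}\operatorname{Cov}_r(v_b,\Delta_{Ab})$, so
$$|\nabla\hat u|\le\sigma^{-1}\sum_{b\ne A}r_b\big(|v_b-v_A|^2+|\Delta_{Ab}|^2\big).$$
Moving $z$ by at most $\sigma$ multiplies the bound (8) by at most $e^{|\Delta_{Ab}|/2}$. Pass to the root and use $K_o(k/K_o)^{1/2}\le k$. Then average over $\xi$ and apply (7) to each of the $n^2-1$ terms. ∎

We use this lemma through Gronwall's inequality. Let $Y$ be a piecewise $C^1$ path, possibly with jumps, on an interval $I\subset[\delta,1-\delta]$. Suppose it agrees with $Z$ at one time. Put
$$\mathcal D=\frac1\sigma\Big(\int_I|\dot Y-\hat u_t(Y)|\,dt+\sum|\text{jumps of }Y|\Big),\qquad\Lambda=\int_I\sup_{|z-Z_t|\le\sigma}|\nabla\hat u_t(z)|\,dt.$$
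Then
$$\mathbb E\Lambda\le C_\delta\kappa|I|,\qquad\text{and}\qquad\mathcal De^\Lambda<1\ \Longrightarrow\ \sup_I|Y-Z|<\sigma.\tag{9}$$

**Lemma A.2.** *Let $\Gamma_n\subset\mathbb R^d\times\mathbb R^d$. Suppose its section at each $x$ has $q_1$-measure at most $Cn^{-2}(1+|x|)$, and symmetrically in $y$. Then the number of pairs $(x_i,y_j)\in\Gamma_n$ is within $O(1/n)$ in total variation of a Poisson variable of mean $n^2(q_0\otimes q_1)(\Gamma_n)$. The same holds after deleting a bounded number of samples.*

*Proof.* The indicator of a pair is independent of the family of pairs that share no index with it. The Chen–Stein theorem (Arratia et al., 1989, Theorem 1) bounds the distance by a constant times
$$\sum\mathbb P(a\in\Gamma_n)\mathbb P(b\in\Gamma_n)+\sum_{a\ne b}\mathbb P(a,b\in\Gamma_n),$$
where both sums run over $a,b$ sharing an index. There are $O(n^3)$ terms, each $O(n^{-4})$. ∎

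### A.3 The collision rule and the random flight

**Proof of Proposition 3.1.** Work in the frame of the first line, in units of $\sigma$, and let the second centre be at $\beta+re$. The field is parallel to $e$, so $\xi^\perp$ is constant. The remaining coordinate satisfies
$$\frac{d\ell}{dr}=\frac{m'F'(\ell-r)}{mF'(\ell)+m'F'(\ell-r)}.$$
Thus $mF(\ell)+m'F(\ell-r)$ is conserved. Its value as $r\to-\infty$ is $h$, and letting $r\to+\infty$ gives (4). ∎

The *frozen flight* at $(t,z)$ is the time-homogeneous process $(V^R_s,\xi^R_s)$ obtained by fixing $f=f_{t,z}$ and $K=K_{t,z}$ and setting $\kappa_\infty=1$ in (5). It starts from $\mu\propto K(v)f(v)\varphi(\xi)$.

**Lemma A.3.** *The flight has finitely many collisions, and its state at time $t$ has density $K_{t,z}(v)f_{t,z}(v)\varphi(\xi)$. The frozen flight is stationary. Uniformly in $R$, the flight has at most $C\kappa_\infty$ hops in expectation, and the probability that it has no hop is bounded below.*

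*Proof.* On each line parallel to $e$, the conserved quantity above is cumulative mass. An encounter therefore preserves the measure $K\varphi\oplus K'\varphi$ on the two blobs. The intensity $|v-v'|f(v)f(v')$ is invariant under $(v,v',\beta)\mapsto(v',v,-\beta)$. Hence the incoming and outgoing collision fluxes of $Kf\varphi$ are equal. Their total mass is finite.

Label the current line by its endpoints. The flight is then a pure jump process for which $\pi\otimes\varphi$ is balanced at every time. Induction on the number of jumps shows that the law of the process before explosion is at most this measure. The expected number of jumps is therefore finite, so there is no explosion and equality holds. The frozen case is identical.

For Gaussian $\xi$, the probability of a hop is
$$\mathbb E\min(1,m'/m)\le\mathbb E(m'/m)^{1/2}\le(k/K)^{1/2}e^{-|\beta|^2/8}.$$
Integrating against the flux bounds the expected number of hops.

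Finally, restrict to an initial event of positive probability on which $|\xi|\le1$, $K\ge c$ and $|v|\le1/c$. The partners along the initial line form a Poisson process. For any $\varepsilon>0$, the sum $\sum e^{2|\beta|-|\beta|^2/2}$ over these partners is below $\varepsilon$ with probability bounded below uniformly in $R$. Indeed, we can exclude all partners with $|\beta|\le R_0$ and apply Markov's inequality to the rest.

While $|\xi|\le2$, we have $m'/m\le(k/c)e^{2|\beta|-|\beta|^2/2}$. A collision with small $m'/m$ causes no hop and moves $\xi$ by at most $Cm'/m$. For small $\varepsilon$, the offset thus stays in the ball of radius $2$, and no hop occurs. ∎

**Lemma A.4.** *For the frozen flight at $(t,z)$,*
$$\lim_{L\to\infty}\limsup_{R\to\infty}\ \mathbb E\Big|\frac1L\int_0^LV^R_s\,ds-u_t(z)\Big|^2=0.$$

*Proof.* By stationarity and truncation, it suffices to treat the average of a bounded function $g(v)$ of $\mu$-mean zero, along arbitrary sequences $L_j,R_j\to\infty$. Let $\mathcal G_R$ be the generator. Put $\lambda_j=1/L_j$ and $\psi_j=\lambda_j(\lambda_j-\mathcal G_{R_j})^{-1}g$. These functions are uniformly bounded. Balance of the flux gives, for bounded $\psi$,
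$$\langle\psi,-\mathcal G_R\psi\rangle_\mu=\mathcal E_R(\psi):=\tfrac12\int\big(\psi(\text{after})-\psi(\text{before})\big)^2\,d(\text{flux}).$$
Hence $\mathcal E_{R_j}(\psi_j)=\lambda_j\langle\psi_j,g-\psi_j\rangle_\mu\to0$. The form $\mathcal E_R$ increases with $R$, and it is convex and lower semicontinuous on $L^2(\mu)$. Every weak limit $\psi$ of $\psi_j$ is therefore unchanged by almost every collision, with no restriction on $\beta$.

Fix typical $v,v',\xi^\perp$. As $\beta$ ranges over $e^\perp\ne\{0\}$, the ratio $m'/m$ ranges over an interval $(0,\theta)$. A collision without a hop adds this ratio to $F(\ell)$. So $\psi(v,\cdot)$ is constant along almost every line parallel to $e$. Since $f>0$, this holds for almost every $e$, and $\psi$ depends only on $v$. Hops have positive probability for every $v\neq v'$, so $\psi$ is constant. Consequently
$$\mathbb E\Big|\lambda_j\int_0^\infty e^{-\lambda_js}g(V_s^{R_j})\,ds\Big|^2=\langle g,\psi_j\rangle_\mu\to0.$$
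The mean square of the average over $[0,L_j]$ is at most five times this quantity. This follows from the spectral representation of a stationary process and the inequality $\sin^2(x/2)/(x/2)^2\le5/(1+x^2)$. ∎

### A.4 The dilute limit

**Lemma A.5.** *Suppose $\rho\to0$ and $\kappa\to\kappa_\infty\in(0,\infty]$. Fix $t$ and $L$ so that $I=[t,t+L/\kappa]$ stays in a compact subset of $(0,1)$. Then the bounded-Lipschitz distance between the laws of*
$$\Big(Z_t,\ \big(\kappa(Z_{t+s/\kappa}-Z_t)\big)_{s\le L}\Big)\qquad\text{and}\qquad\Big(z,\ \Big(\int_0^sV_r\,dr\Big)_{s\le L}\Big)$$
*tends to zero when first $n\to\infty$ and then $R\to\infty$. If $\kappa_\infty<\infty$, then $z=X^R_t$ and $V_s=V^R_{t+s/\kappa_\infty}$. If $\kappa_\infty=\infty$, then $z\sim p_t$ and $V$ is the frozen flight at $(t,z)$.*

*Proof.* We use the rooted law.

*Step 1: A discrete tracer.* Two lines *meet* at their time of closest approach if their distance is then at most $R\sigma$. The tracer starts on the *carrier* $o$ with offset $\xi$. Whenever its carrier meets another line during $I$, it applies (4). A hop changes the carrier.

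Its *history* consists of $(z_o(t),v_o,\xi)$ and the list $(s_l,v_l,\beta_l)_{l\le N}$ of meetings, which occur at times $t_l=t+s_l/\kappa$. In (4) we use the weights that the limiting flight would use for the same history. The history determines the *listed* lines $b_0=o,b_1,\dots,b_N$. A *cross line* joins the source of one listed line to the target of another. A *fresh* line has no listed endpoint.

*Step 2: No recollisions.* Fix a history outside a null set. We claim that, for large $n$, each carrier stays at distance at least $c/\kappa\gg\sigma$ on $I$ from every other listed line and every cross line, except those it is prescribed to meet.

Suppose first that $\kappa_\infty<\infty$, and consider the limiting lines in space-time. Each new line passes through a point of its carrier. For almost every meeting time, that point lies on no other earlier line. The velocities from it that hit a given line form a curve, which is a null set because $d\ge2$. Similarly, a new cross line has one endpoint with a density, so it almost surely misses each earlier carrier with which it shares no endpoint. Lines that share an endpoint intersect only at time $0$ or $1$. Induction proves the claim.

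If $\kappa_\infty=\infty$, apply the same argument to the listed lines after magnifying space-time by $\kappa$. The cross lines stay at distance $t(1-t)|v_l-v_{l'}|+o(1)$ from all carriers.

*Step 3: The law of the history.* Parametrize a line meeting a carrier of velocity $v$ by $(t_l,\beta_l,v_l)$. The Jacobian is $\sigma^{d-1}|v_l-v|$. There are $(1+o(1))n^2$ choices of unused indices, and $n^2\sigma^{d-1}dt_l=ds_l$. Histories whose listed lines have disjoint indices therefore have the subprobability density
$$(1+o(1))\,K_{t,z}(v_o)f_{t,z}(v_o)\varphi(\xi)\prod_{l=1}^N|v_l-v_l^-|\,f_{t_l,z_{b_l}(t_l)}(v_l)\ \cdot\ \mathbb P(\mathcal V).$$
Here $v_l^-$ is the velocity of the carrier before meeting $l$, and $\mathcal V$ is the event that there is no further meeting.

Let $\Gamma_n$ be the set of $(x,y)$ whose line meets the current carrier at some time in $I$. For fixed $x$, the point $y$ must lie within $C\sigma$ of finitely many curves of length $C(1+|x|)/\kappa$. Since $\sigma^{d-1}/\kappa=n^{-2}$, Lemma A.2 applies. The same bound shows that the $O(n)$ lines with exactly one listed endpoint cause a meeting with probability $O(1/n)$. Together with Step 2, this gives
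$$\mathbb P(\mathcal V)=e^{-n^2(q_0\otimes q_1)(\Gamma_n)}+o(1).$$
By the same Jacobian and dominated convergence, the exponent converges to the integrated collision rate of the flight.

The displayed density thus converges almost everywhere to the density of the flight's history. That density has total mass one by Lemma A.3. Scheffé's lemma gives convergence in total variation.

*Step 4: Comparison with the ODE.* Fix $T$, and build a path $Y$ from the history. For times within $T\sigma$ of a meeting, it follows the two-line solution of Proposition 3.1. At other times, it follows the carrier with the tracer's offset. We bound its defect $\mathcal D$ conditionally on the history.

Conditioning on $\mathcal V$ preserves $o(1)$ bounds, since $\mathbb P(\mathcal V)$ has a positive limit. By Proposition 2.1, we may also discard the event that some empirical weight differs from $K$ by more than $n^{-1/3}$. The following terms vanish in probability as $n\to\infty$ and then $T\to\infty$.

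- The jumps of $Y$, and the effect of a prescribed partner outside its collision interval, are tails of the two-line solution and of (8).
- Other listed lines and cross lines contribute $O(\rho^{-1}e^{-c/\rho^2})$, by Step 2.
- Lines with exactly one listed endpoint contribute $O(1/n)$ in mean, by (7) and (8).
- During collision intervals, fresh lines contribute $O_T(\rho)$ in mean, and the errors in the two weights contribute $o(1)$.

It remains to bound the effect of fresh lines between collisions. On $\mathcal V$, a fresh line can come within $R\sigma$ of the current carrier only if it is that close at a hop or at an endpoint of $I$. This has probability $O(\rho)$. So only terms with $|\Delta_{ab}|>R$ remain.

For a fresh line $b$, the event $\mathcal V$ implies the corresponding event with both endpoints of $b$ deleted. That event is independent of $b$ and has the same limiting probability. By (7) and (8), the conditional mean of the remaining defect therefore has upper limit at most
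$$D_R=C\int_0^LK_s^{-1/2}(1+|V_s|)\int_{|\Delta|>R}\gamma(\xi_s,\Delta)\,d\Delta\,ds.$$
Here $K_s$ is the weight of the carrier, and $C$ depends on neither $R$ nor the history. Lemma A.3 gives
$$\mathbb ED_R\le CL\int_{|\Delta|>R}e^{-|\Delta|^2/8}d\Delta\longrightarrow0.$$

Thus $\mathcal D\to0$ in probability when $n$, $T$ and $R$ tend to infinity in that order. The bound $\mathbb E\Lambda\le CL$ in (9) involves neither $T$ nor $R$. Hence $\sup_I|Y-Z|<\sigma$ with probability tending to one. For a fixed history and fixed $T$, the path $Y$ is within $O(\sigma)$ of the polygon with the carriers' velocities. Since $\kappa\sigma\to0$, the lemma follows. ∎

### A.5 Proof of Theorem 3.6

For each $M$,
$$\int\sup_{|s|,|\zeta|\le M}\varphi(\zeta-x-sv)\,dx\le C_M(1+|v|),\tag{10}$$
and likewise for $|\nabla\varphi|$. Since $f$ has a fourth moment, $P>0$ and $U$ are almost surely $C^1$. They satisfy the continuity equation, so the flow of $U$ preserves $P$-mass wherever it is defined.

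**Step 1: Stationarity.** Let $\mathbb Q$ be the probability measure with density proportional to $P(0,0)$. It is equivalent to $\mathbb P$. Let $\omega_s$ be the configuration seen from the space-time point $(s,\zeta_s)$.

Fix a function $G\ge0$ of the configuration. For two unit lattice cubes, consider the expected mass that moves from the first to the second in time $s$, weighted by $G$ at its arrival point. This quantity is invariant under a common translation of the cubes. So the total leaving a cube equals the total entering it. Mass preservation and the space-time invariance of $\mathbb P$ then give
$$\mathbb E_{\mathbb Q}\big[G(\omega_s);\ \zeta\text{ exists up to time }s\big]\le\mathbb E_{\mathbb Q}G.$$
Taking $G=|U(0,0)|$ shows that the trajectory has finite length on bounded time intervals. It therefore does not explode, and the inequality is an equality. The same holds for negative times. Thus $(\omega_s)_{s\in\mathbb R}$ is stationary under $\mathbb Q$.

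By Birkhoff's theorem, $\zeta_s/s$ has the same limit $W$ as $s\to+\infty$ and as $s\to-\infty$. Moreover, $\mathbb E_{\mathbb Q}W=\bar u$.

**Step 2: Growth along trajectories.** Put
$$H(s)=\sup_{|y-\zeta_s|\le1}\Big(|\nabla U|+(1+|U|)P^{-1/3}\Big)(s,y).$$
Let $\langle\cdot\rangle_y$ be the average over $(x,v)\in\omega$ with weights proportional to $K(v)\varphi(y-x)$. Define
$$G_0=\big\langle(1+|v|^2+|x|^2)^2e^{2|x|}\big\rangle_0.$$
Both $G_0$ and $1/P(0,0)$ are $\mathbb Q$-integrable. For $|y|\le1$, Jensen's inequality gives $1/\langle e^{y\cdot x}\rangle_0\le G_0^{1/2}$. It follows that
$$\langle1+|v|^2+|x|^2\rangle_y\le G_0,\qquad P(0,y)^{-1}\le C\,G_0^{1/2}/P(0,0).$$
Since $\nabla U(0,y)$ is the covariance of $v$ and $x$ under $\langle\cdot\rangle_y$,
$$H(0)\le CG_0+CG_0^{2/3}P(0,0)^{-1/3}\le C\big(G_0+1/P(0,0)\big).$$
By Birkhoff's theorem, $\int_{-s}^sH=O(1+s)$ almost surely.

Call $\zeta$ *regular* if the trajectory through $(0,\zeta)$ is global, satisfies this growth bound, and has a common asymptotic velocity $W(\zeta)$ in both time directions. Call $\omega$ *good* if:

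- $P$ and $U$ are $C^1$;
- almost every point is regular;
- almost every line parallel to a coordinate axis has infinite $P(0,\cdot)$-mass on both of its half-lines.

The last property holds almost surely by the ergodic theorem along a line. By translation invariance and Fubini's theorem, $\omega$ is almost surely good.

Adding finitely many points to a Poisson process preserves almost sure properties, for almost every choice of those points under the intensity. This follows from the multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4). Since $f>0$, we may fix a good $\omega$ that remains good after Lebesgue-almost every finite insertion. We show that its function $W$ is almost everywhere constant.

**Step 3: A fast blob.** Fix a coordinate vector $e$ and a point $x_*$. For each $j$, insert finitely many points $(x_l,v_l)$ with
$$|x_l-x_*|\le1/j,\qquad|v_l-je|\le1,\qquad\textstyle\sum_lK(v_l)\in[1,k+2],$$
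so that the new configuration is good. This is possible because $K$ is positive, continuous and at most $k$. Along a subsequence, the total weights converge to some $M\in[1,k+2]$. Write $P^j,U^j$ for the new density and field.

In the fast time $r=js$, the field $j^{-1}U^j(r/j,\zeta)$ converges locally uniformly to
$$\frac{M\varphi(\zeta-x_*-re)}{P(0,\zeta)+M\varphi(\zeta-x_*-re)}\,e.$$
Let $S_T$ be the flow of this bounded field from $r=-T$ to $r=T$. On the line $\zeta=\zeta^\perp+\ell e$, it conserves
$$\int_0^\ell P(0,\zeta^\perp+\ell'e)\,d\ell'+M\varphi(\zeta^\perp-x_*^\perp)\,F(\ell-x_*\cdot e-r).$$
On lines with infinite mass in both directions, define $S$ to move each point forward through the mass $M\varphi(\zeta^\perp-x_*^\perp)$. By Fubini's theorem, $S$ preserves $\nu:=P(0,\zeta)\,d\zeta$.

If $\zeta$ is on such a line, then
$$S_T(\zeta')\to S(\zeta)\qquad\text{as }\zeta'\to\zeta,\ T\to\infty.\tag{11}$$
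Indeed, the mass traversed is at most $M$. Continuity of $P$ therefore keeps $S_T(\zeta')$ bounded, and we can pass to the limit in the conserved quantity. In the same way, $S$ is continuous on its domain.

Choose $T_j\to\infty$ slowly and put $s_j=T_j/j\to0$. We can arrange that the flow of $U^j$ from $-s_j$ to $s_j$ differs from $S_{T_j}$ by $o(1)$, locally uniformly. Also $P^j(s_j,\cdot)\to P(0,\cdot)$ locally uniformly.

**Step 4: Shadowing.** Let $\zeta$ be regular, with unperturbed trajectory $\zeta_s$. For large $j$ and all $s\ge s_j$, every inserted centre is at distance at least $js/2$ from the unit ball around $\zeta_s$. On that ball,
$$|U^j-U|\le\Big(\frac{P^j-P}{P}\Big)^{1/3}(j+1+|U|)\le Cj\,e^{-j^2s^2/24}H(s).$$
The function $H$ is continuous and its integral grows at most linearly. Hence
$$\eta_j(\zeta):=\int_{s_j}^\infty Cj\,e^{-j^2s^2/24}H(s)\,e^{\int_0^sH}\,ds\longrightarrow0.$$
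Suppose $\eta_j<1$, and take any $s'>s_j$. By Gronwall's inequality run backward in time, the $U^j$-trajectory through $(s',\zeta_{s'})$ stays within $\eta_j(\zeta)$ of $\zeta_s$ on $[s_j,s']$.

Let $E$ be a compact set of regular points on which these estimates hold uniformly, with $\bar\eta_j=\sup_E\eta_j\to0$. Consider the points at time $s_j$ whose $U^j$-trajectory stays within $\bar\eta_j$, on $[s_j,s']$, of some unperturbed trajectory from $E$. These sets are compact and decrease with $s'$. Each has $P^j(s_j,\cdot)$-mass at least $\nu(E)$, because both flows preserve their masses and $P^j\ge P$.

Their intersection $E_j^+$ therefore has mass at least $\nu(E)$ and lies within $o(1)$ of $E$. Every trajectory through it has forward asymptotic velocity in $W(E)$. The same construction works backward from time $-s_j$.

**Step 5: Joining a past to a future.** Suppose $W\circ S\ne W$ on a set of positive measure. By Egorov's theorem and inner regularity, there is a compact set $E'$ with $\nu(E')>0$ and the following properties. The backward construction applies to $E'$. The forward construction applies to $E=S(E')$. The sets $W(E')$ and $W(E)$ are disjoint.

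Transport the backward set for $E'$ from time $-s_j$ to time $s_j$. By (11), its image $E_j^-$ lies within $o(1)$ of $E$. Its mass is at least $\nu(E')=\nu(E)$.

Both $E_j^+$ and $E_j^-$ now lie in a neighbourhood of $E$ whose $P^j(s_j,\cdot)$-mass tends to $\nu(E)$. For large $j$, they must overlap in positive measure. Trajectories through the overlap have different forward and backward asymptotic velocities. This contradicts the goodness of the enlarged configuration. Hence $W\circ S=W$ almost everywhere.

Since $d\ge2$, we can take a sequence of points $x_*$ with $|x_*^\perp|\to\infty$. On almost every line parallel to $e$, the function $W$ then has arbitrarily small periods in the mass coordinate, so it is constant there. This holds for every coordinate direction. Thus $W$ is almost everywhere constant on $\mathbb R^d$.

That constant is a translation-invariant function of $\omega$. The Poisson process is ergodic, so the constant is deterministic. By Step 1, it equals $\bar u$. ∎

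### A.6 Proof of Theorem 3.2

**Part (a).** Realize $Z_{1/2}=z_A(1/2)+\sigma\xi$, and take $Y_t=z_A(t)+\sigma\xi$ on $[\delta,1-\delta]$. Lemma A.1 gives $\mathbb E\mathcal D+\mathbb E\Lambda\le C_\delta\kappa\to0$. By (9), $|Y-Z|<\sigma$ on this interval with probability tending to one. By (6), both paths travel an expected distance $O(\delta)$ outside it. Let $\delta\to0$. The endpoints of $A$ converge in law to $\pi$, by §A.2.

**Part (b).** Here $\rho\to0$. Apply Lemma A.5 with $t=\delta$ and $L=\kappa_\infty(1-2\delta)$. By (6) and Lemma A.3, the two end intervals contribute $O(\delta)$. Hence
$$\lim_{R\to\infty}\limsup_{n\to\infty}d_{\rm BL}\big({\rm Law}(Z),{\rm Law}(X^R)\big)=0.$$
The metric is complete, so both families converge to the same limit $X$.

The number of corners is lower semicontinuous under uniform convergence, so Lemma A.3 bounds its mean. The event of no hop shows that the law of $(X^R_0,X^R_1)$ dominates a measure $\nu_R\le\pi$ whose mass is bounded below. This property passes to the limit.

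**Part (c).** Passing to subsequences, assume $\rho\to\rho_\infty\in[0,\infty]$. Fix $t\in(0,1)$ and use the rooted law. When $\rho_\infty<\infty$, we prove that, for a sequence $\tau\to0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big[\Big|\frac{Z_{t+L\tau}-Z_t}{L\tau}-u_t(Z_t)\Big|\wedge1\Big]=0.\tag{12}$$

*Case $\rho_\infty=0$.* Take $\tau=1/\kappa$. Apply Lemmas A.5 and A.4, and use dominated convergence in $z$.

*Case $0<\rho_\infty<\infty$.* Take $\tau=\sigma$. Condition on the root and on $\xi$, and write $z=z_o(t)$. Consider the points $((z_b(t)-Z_t)/\sigma,v_b)$ for lines sharing no endpoint with the root. By Lemma A.2, their void probabilities and mean counts on bounded sets converge to those of a Poisson process of intensity $\rho_\infty f_{t,z}(v)\,dx\,dv$. The point processes therefore converge in law.

Their intensities are at most $C\bar f$. By (10), points outside a large compact set contribute uniformly little, in mean, to the rescaled numerator and denominator of (2) on compact sets. A line sharing an endpoint with the root differs from it at time $t'$ by $t'(y_j-y_1)$ or $(1-t')(x_i-x_1)$. Such lines contribute $O(n\sigma^d)\to0$ in total. The weights converge by Proposition 2.1.

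Thus $\hat u_{t+\sigma s}(Z_t+\sigma\zeta)$ converges in law, locally uniformly, to the field $U$ of the gas with the extra point $(-\xi,v_o)$. Given $z$, the density of $v_o$ is proportional to $K_{t,z}f_{t,z}$. By the Mecke equation, this enlarged gas has law $\mathbb Q$. Its ODE has a unique global solution, so $(Z_{t+L\sigma}-Z_t)/\sigma$ converges in law to $\zeta_L$. Theorem 3.6, with $\bar u=u_t(z)$, gives (12).

*Case $\rho_\infty=\infty$.* Condition on the root and on $\xi$. Divide the numerator and denominator of $\hat u_t(Z_t)$ by $\rho$. By (7), the root and the lines sharing an endpoint with it contribute $O(1/\rho+1/n)$ in mean. Replacing the other weights by $K$ causes an error that vanishes in probability.

What remains are two-sample U-statistics whose means tend to $p_t(z)u_t(z)$ and $p_t(z)$. By (7), their kernels have second moment $O(\sigma^{-d})$, and the conditional means of the kernels given one sample are bounded in $L^2$. Their variances are therefore $O(1/n+1/\rho)$. Hence
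$$\hat u_t(Z_t)-u_t(Z_t)\to0\quad\text{in probability.}\tag{13}$$

*Conclusion.* Let $0<r<r'<1$. By (6), the integral over $[r,r']$ of the difference quotient in (12) equals $Z_{r'}-Z_r+O(L\tau)$ in $L^1$. On the event $\{\sup|Z|\le M\}$, the difference between this quotient and $u_t(Z_t)$ is bounded in $L^4$. Tightness, (12) and dominated convergence in $t$ therefore give
$$Z_{r'}-Z_r-\int_r^{r'}u_t(Z_t)\,dt\to0\quad\text{in probability.}$$
In the third case, the same conclusion follows from (13), with $\dot Z_t$ in place of the quotient.

Every limit in law of $Z$ thus solves the population ODE with initial law $q_0$. By Proposition 2.1, it is the population flow. The continuous mapping theorem gives (c).

Finally, if $\kappa\not\to\infty$, a subsequence falls under (a) or (b). Its limiting endpoint law is not supported on a graph, which proves necessity. ∎

### A.7 Proofs of Theorem 3.3 and the corollaries

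**Theorem 3.3.** Pass to a subsequence with $\rho\to\rho_\infty$, and fix $t\in(0,1)$. By Lemma A.1 and §A.6, the triple $(Z_t,v_A,\hat u_t(Z_t))$ converges in law to $(z,v,U)$, where $(z,v)$ has density $K_{t,z}f_{t,z}$. If $\rho_\infty=0$, then $U=v$. If $\rho_\infty=\infty$, then $U=u_t(z)$. Note that $v\ne u_t(z)$ almost surely.

In the remaining case,
$$U=\frac{K_{t,z}(v)\varphi(\xi)\,v+P'U'}{K_{t,z}(v)\varphi(\xi)+P'},$$
where $P'>0$ and $U'$ come from a gas that is independent of $(v,\xi)$ given $z$. Since $v$ has a density, $U\ne v$ almost surely. Given the other variables, $U=u_t(z)$ holds for at most one value of $\varphi(\xi)$, so this event is also null. Both equivalences follow by integrating in $t$, using (6) for uniform integrability. ∎

**Corollary 3.4.** The first assertions follow from the two theorems, applied along subsequences. Orthogonality of conditional expectation gives
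$$\mathbb E\int_0^1|\dot Z_t|^2dt=\mathbb E|v_A|^2-\mathcal L_n\to c(\pi).$$
By Theorem 3.2(c), (6) and Jensen's inequality,
$$\mathbb E|Z_1-Z_0|^2\to\int|\Phi_1(x)-x|^2q_0(x)\,dx\le\int_0^1\!\!\int|u_t|^2p_t\,dz\,dt=c(\pi)-\mathcal L^*.\qquad∎$$

**Corollary 3.5.** Let $\mathcal C_i$ be the Voronoi cell of $x_i$. Following Stone (1977), cover $\mathbb R^d$ by finitely many cones with apex $x_1$ and angular diameter less than $\pi/3$. Within a cone, every point of $\mathcal C_1$ is closer to $x_1$ than any other sample in that cone is. The mass of this part of the cone exceeds $s$ with probability at most $(1-s)^{n-1}$. Hence $\mathbb E\,q_0(\mathcal C_1)^2\le C/n^2$.

Fix $\varepsilon>0$. Given the data, let $e_i$ be the probability that the trajectory from $x_i+\sigma\xi$ ends more than $\varepsilon$ from $\Phi_1(x_i+\sigma\xi)$. Theorem 3.2(c) gives $\mathbb Ee_1\to0$. By exchangeability and the Cauchy–Schwarz inequality,
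$$\mathbb E\sum_iq_0(\mathcal C_i)\,e_i\le C(\mathbb Ee_1)^{1/2}\to0.$$
The starting point tends to $x$ in probability, and $\Phi_1$ is continuous at almost every $x$. This proves the claim. ∎
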